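\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Learning Mixtures of Markov Random Fields\\ with Nearly Optimal Robustness Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

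\begin{document}
\maketitle

\begin{abstract}
We give a polynomial time algorithm that learns a mixture of $k$ high-temperature Markov random fields from $\eps$-corrupted samples to total variation error $\widetilde O(\eps)$, whenever $k$ is constant and the mixing weights are bounded below. The components may have different, dense and unknown interactions of any constant order, and they need not be separated. Such a guarantee was known for mixtures of Gaussians. For our mixtures we know of no earlier polynomial time algorithm, even with two Ising models and no corruptions. The main step shows that \emph{strong observability}, which Liu and Moitra derived from Gaussian generating functions, already follows from a log-Sobolev inequality and the low degree of the log-densities.
\end{abstract}

\section{Introduction}

\subsection{Background}

Markov random fields are the standard model of dependence among many discrete variables. A field on $\{\pm1\}^n$ is a distribution $\mu_f\propto e^{f}$, where $f$ is a polynomial of low degree. Degree one gives product distributions and degree two gives Ising models. A single field can be learned efficiently \cite{Bre15,KM17}, and a single Ising model at high temperature can be learned robustly \cite{DKSS21}. Data drawn from several populations calls for a mixture of fields. Mixing destroys the simple conditional distributions that these algorithms rely on.

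Gaussian mixtures are much better understood. For a constant number of components they can be learned in polynomial time \cite{MV10,BS10}, even if an adversary replaces an $\eps$-fraction of the samples \cite{LM21,BDJ22}. Liu and Moitra \cite{LM22} brought the error down to $\widetilde O(\eps)$ for well-conditioned components with weights bounded below. They proposed their method as a general approach to density estimation when the components themselves cannot be learned. Its implementation depends on closed formulas for Gaussian moments, and so does the rough estimate from which it starts. The moments of an Ising model have no such formulas. We therefore ask:

\begin{quote}
\emph{Can mixtures of graphical models be learned in polynomial time, and with error nearly linear in the fraction of corruptions?}
\end{quote}

\subsection{Observability}

In the terminology of \cite{LM22}, a family is \emph{strongly observable} if the expectations of polynomially many test functions determine total variation distances within the family up to logarithmic factors. This notion does not ask the components to be identifiable. That matters even more for fields than for Gaussians. If $h$ is a linear form in $x_2,\dots,x_n$, then $\cosh(h)=\cosh(x_1h)$, and so
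\begin{equation}\label{eq:example}
\tfrac12\mu_{h}+\tfrac12\mu_{-h}=\tfrac12\mu_{x_1h}+\tfrac12\mu_{-x_1h}.
\end{equation}
A mixture of two product distributions can thus be exactly equal to a mixture of two Ising models on a star.

Our test functions are low-degree polynomials weighted by posterior probabilities. Given reference fields $q_1,\dots,q_k$ with average $\bar q$, they are the functions $\sum_l P_lq_l/\bar q$ with $P_l$ of constant degree. The key fact is that cancellation among the terms cannot give such a function heavy tails.

\begin{theorem}[Informal, see Theorem \ref{thm:obs}]
Let $q_1,\dots,q_k$ be arbitrary high-temperature fields and let $F=\sum_lP_lq_l$, where the $P_l$ have constant degree and bounded norm. Then outside a set of $\bar q$-measure $\eps$,
\[
|F|/\bar q\le \poly(\log 1/\eps)\,(\norm{F}_1+\eps).
\]
Consequently, densities of this form are strongly observable through the test functions above, up to an additive $\widetilde O(\eps)$.
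\end{theorem}

The tests depend on the references, and finding good references is the other half of the problem.

\subsection{Our Results and Techniques}

\begin{theorem}[Informal, see Theorem \ref{thm:main}]
Let $k$ and $t$ be constants. Let $p$ be a mixture of $k$ high-temperature fields of order $t$ on $\{\pm1\}^n$, with mixing weights bounded below by a constant. Given $\poly(n/\eps)$ samples from $p$ that are $\eps$-corrupted, one can compute in time $\poly(n/\eps)$ a distribution $\hat p$ with $d_{\mathrm{TV}}(p,\hat p)\le\widetilde O(\eps)$.
\end{theorem}

High temperature is defined in Section \ref{sec:setup}. It includes Dobrushin's condition with bounded external fields. Error $\Omega(\eps)$ is unavoidable, and efficient statistical query algorithms must lose a logarithmic factor already for one Ising model \cite{DKS22}.

\begin{remark}
As in \cite{LM22}, the estimate is improper, it can be evaluated and sampled efficiently, and the exponents depend on the constant parameters. Our exponents are very large and we do not estimate them. We do not handle arbitrarily small weights or low temperatures.
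\end{remark}

Three tools take the place of Gaussian formulas. The first is a random cube of constant dimension, every vertex of which is a sample from a given field. It reduces questions about mixtures to algebra in a constant number of variables. The second is a dimension-free recurrence inequality for the discrete derivatives of a sum of exponentials. The third is a loop between densities and components. A density estimate with error $\delta$ yields approximate components, and these yield a density estimate with error $\delta^2$. The algorithm does not use the sum-of-squares hierarchy.

\subsection{Other Related Work}

Mixtures of product distributions can be learned in polynomial time \cite{FOS08}. Diakonikolas et al.\ \cite{DKK19} learned two balanced product distributions robustly with error $O(\eps^{1/6})$ and asked for a nearly linear bound. Anandkumar et al.\ \cite{AHHK12} learn mixtures of graphical models under rank conditions, when the union of the graphs has sparse separators. Sood and Shah \cite{SS26a,SS26b} study parameter estimation in mixtures of exponential families, including mixtures whose components share their interactions. The result of \cite{DKSS21} concerns $k=1$ and $t=2$. There it is proper and has the sharper error $O(\eps\log 1/\eps)$.

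Several ideas below are borrowed. From \cite{LM22} we take polynomial corrections of rough components, the separate treatment of close and distant components, and the principle that the means of the tests determine their covariance. Gaps between scales are used as in \cite{MV10,LM21}, and real algebraic geometry as in \cite{BS10}. The random cube is built from a two-replica cluster representation \cite{CMR98}, and our use of it is modeled on local list decoding \cite{STV01}. Two replicas also give the variance lower bounds in \cite{DKSS21}. Our decision trees resemble the regularity lemmas for polynomials used in \cite{MNV16}. The moment bounds in Section \ref{sec:prelim} follow the method of \cite{AS94,GSS19}.

\section{Technical Overview}

\subsection{Problem Setup}\label{sec:setup}

Let $\cP_d$ be the space of multilinear polynomials $P=\sum_{|S|\le d}\hat P(S)x^S$. We identify a distribution with its mass function and write $\int F=\sum_xF(x)$ and $\norm F_1=\int|F|$. We write $\norm F_{r,\mu}$ for the norm in $L^r(\mu)$, and $\norm F_\mu$ when $r=2$. The derivative $\partial_SF$ is that of the multilinear extension. We set $\nabla^sF=(\partial_SF)_{|S|=s}$, with Euclidean length $|\nabla^sF|$. A \emph{subcube} $Q$ is obtained by fixing some coordinates, and $\mu^Q$ is $\mu$ conditioned on $Q$.

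\begin{definition}
Let $\mu_f=e^f/Z(f)$. A closed convex set $\Theta\subset\cP_t$ is a \emph{high-temperature class} with parameters $(t,\lambda,\kappa)$ if every $f\in\Theta$ has the following properties.
\begin{itemize}
\item Bounded width: $\sum_{S\ni i}|\hat f(S)|\le\lambda$ for all $i$.
\item Log-Sobolev inequality: $\Ent_\mu(F^2)\le\kappa\,\E_\mu|\nabla F|^2$ for $\mu=\mu_f^Q$, every subcube $Q$ and every function $F$ on $Q$.
\end{itemize}
We assume that Euclidean projections onto $\Theta$ can be computed in polynomial time. A \emph{field} is a distribution $\mu_f$ with $f\in\Theta$.
\end{definition}

Here are two examples, for any fixed $\lambda$ and $c>0$. One is the set of $f$ of width at most $\lambda$ that satisfy Dobrushin's condition, $\sum_{S\ni i}(|S|-1)|\hat f(S)|\le1-c$ for all $i$ \cite{Mar19,GSS19}. The other is the set of $f=\frac12x^TJx+h\cdot x$ of width at most $\lambda$ with $\lambda_{\max}(J)-\lambda_{\min}(J)\le1-c$. For this see \cite{BB19}, whose argument is uniform in the external field. Both conditions survive fixing coordinates.

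The unknown distribution is $p=w_1p_1+\dots+w_kp_k$, where $p_j=\mu_{f_j}$ are fields and $w_j\ge\alpha$. An \emph{$\eps$-corrupted sample} is formed by drawing $N$ independent points from $p$ and letting an adversary who sees them replace any $\eps N$. We treat $k,\alpha,t,\lambda,\kappa$ as known constants.

\subsection{Proof Overview}

The proof has four parts.
\begin{enumerate}
\item \textbf{Strong observability} (Theorem \ref{thm:obs}). After conditioning on $O(1)$ coordinates, any two fields are either extremely close or differ in many disjoint places. A group of extremely close fields behaves like one field times a polynomial. Terms from different groups cannot cancel, because they do not cancel on a random cube.
\item \textbf{From components to a density} (Theorem \ref{thm:fit}). If $p$ is $\gamma$-close to $\sum_lP_lq_l$ for known $q_l$, where $\gamma\ge\eps$, then one semidefinite program finds an estimate with error $\widetilde O(\gamma)$.
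\item \textbf{From a density to components} (Theorem \ref{thm:decode}). We decompose an approximate density on random cubes by exhaustive search. A regression combines the local answers into a $k$-dimensional space that nearly contains the log-likelihood ratios.
\item \textbf{Starting the loop} (Section \ref{sec:full}). List-decodable mean estimation gives references at constant distance from the components. Polynomial regression then gives a density estimate of constant accuracy.
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

\subsection{Conventions}

Constants, including those hidden in $O(\cdot)$, $\lesssim$ and $\asymp$, may depend on the constant parameters, on the degrees of the polynomials involved and on constants chosen earlier. They never depend on $n$ or $\eps$. Let $x^{\oplus i}$ be $x$ with coordinate $i$ flipped. Bounded width gives $\mu(x^{\oplus i})\asymp\mu(x)$ and $\mu(Q)\ge c^{\operatorname{codim}Q}$. The log-Sobolev inequality implies the Poincar\'e inequality $\Var_\mu F\lesssim\E_\mu|\nabla F|^2$. The restriction of $\Theta$ to a subcube has the same parameters, so the lemmas of this section hold on subcubes with the same constants.

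\paragraph{Computation.} Glauber dynamics samples each $\mu_f^Q$ in polynomial time, and $Z(f)$ can then be estimated by self-reducibility \cite{JVV86}. So densities of known fields, and expectations of polynomially bounded functions under them, can be computed to any inverse polynomial accuracy (relative and additive, respectively) with exponentially small failure probability. Every step below tolerates such errors, and we suppress them.

\paragraph{Samples.} Each function that we average over the sample is bounded by $\poly(n/\eps)$ and is specified, to negligible error, by $\poly(n/\eps)$ bits. Take $N$ to be a large enough polynomial. By Hoeffding's inequality and a union bound, with probability $0.99$ all these functions simultaneously have averages over the uncorrupted sample within $(\eps/n)^{C}$ of their expectations, for any constant $C$ we need. This includes functions of the hidden component labels. We condition on this event, which lets us reuse the sample.

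\subsection{Random Cubes}

\begin{definition}
Let $\mu=\mu_f$ and $m\ge1$. Draw $x,x'\sim\mu$ and standard exponential variables $\zeta_S$ for $2\le|S|\le t$, all independently. Call $S$ \emph{active} if
\[
\zeta_S<\omega_S:=\hat f(S)(x^S+x'^S)+2|\hat f(S)|.
\]
The \emph{clusters} are the connected components of the hypergraph of active sets on $[n]$. Give each coordinate an independent uniform label in $[m]$, and color each cluster with the label of its first coordinate. For $z\in\{\pm1\}^m$, let $X(z)$ agree with $x$ on the clusters whose color $b$ has $z_b=1$, and with $x'$ elsewhere. We call $X$ the \emph{random $m$-cube} of $\mu$.
\end{definition}

Each coordinate of $X(z)$ is constant or of the form $\pm z_b$. Hence $\deg(P\circ X)\le\deg P$.

\begin{lemma}\label{lem:cube}
Let $\cG$ record the active sets, the colors, and the unordered pair of restrictions of $x,x'$ to each cluster.
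\begin{enumerate}
\item[(a)] Given $\cG$, the orders of these pairs are independent fair signs. In particular $(X(z),X(-z))\sim\mu\otimes\mu$ for every $z$.
\item[(b)] Call $S$ \emph{marked} if $\zeta_S<4|\hat f(S)|$. Let $U$ be the set of $i$ that lie in no marked set and have $x_i\ne x_i'$. Every $i\in U$ is a cluster by itself, and $\Pr[S\subseteq U\mid x]\ge c^{|S|}$ for every $S$.
\end{enumerate}
\end{lemma}
\begin{proof}
The probability of $x,x'$ and a given family of active sets is proportional to
\[
\prod_ie^{\hat f(\{i\})(x_i+x_i')}\prod_{S\text{ active}}(e^{\omega_S}-1).
\]
Exchanging $x$ and $x'$ on a cluster leaves this unchanged, which proves (a). For (b), active sets are marked and the marks are independent of $x,x'$. No marked set meets $S$ with probability at least $e^{-4\lambda|S|}$. Given $x$, the point $x'$ differs from it on all of $S$ with probability at least $c^{|S|}$.
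\end{proof}

\subsection{Polynomials and Distances}

\begin{lemma}\label{lem:poly}
Let $\mu$ be a field and $r\ge2$. All norms and expectations here are under $\mu$.
\begin{enumerate}
\item[(a)] For every function $H$ and every $D$ there is $R\in\cP_D$ with $\norm{\nabla^j(H-R)}_r\le(Cr)^{D+1}\norm{\nabla^{D+1}H}_r$ for $0\le j\le D$.
\item[(b)] For $P\in\cP_d$ we have $\Var P\asymp\E|\nabla P|^2$, and $\norm{\nabla^jP}_r\lesssim r^{d/2}\norm P_2$ for $j\ge0$. Moreover $\E|P|\asymp\norm P_2$ and $\max|P|\le n^{O(1)}\norm P_2$.
\item[(c)] If $g$ is the logarithm of a ratio of two fields, then $\Var(|\nabla g|^2)\lesssim\E|\nabla g|^2$ and $\norm g_r\lesssim r(1+\norm g_2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $u\ge0$ put $|\nabla^+u|^2=\sum_i(u(x)-u(x^{\oplus i}))_+^2$. Since $\mu(x^{\oplus i})\asymp\mu(x)$, we have $\E|\nabla u|^2\lesssim\E|\nabla^+u|^2$. Applying this to $u^{r/2}$ gives $\Ent(u^r)\lesssim r^2\E[u^{r-2}|\nabla^+u|^2]$. By H\"older's inequality,
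$\frac{d}{dr}\norm u_r^2=2r^{-2}\norm u_r^{2-r}\Ent(u^r)\lesssim\norm{\nabla^+u}_r^2$. Hence
\begin{equation}\label{eq:as}
\norm u_r\le\norm u_2+C\sqrt r\,\norm{\nabla^+u}_r .
\end{equation}
For a vector-valued $V$, take $u=|V-\E V|$ and use the Poincar\'e inequality to get
\begin{equation}\label{eq:vec}
\norm V_r\le|\E V|+C\sqrt r\,\norm{\nabla V}_r .
\end{equation}

(a) The equations $\E\,\partial_S(H-R)=0$ for $|S|\le D$ are triangular in the coefficients of $R$. Solve them and iterate \eqref{eq:vec}.

(b) Given $\cG$, $P(x)$ is a polynomial of degree at most $d$ in fair signs. Its variance is therefore at least $1/d$ times its total influence. So $\Var P\ge\frac1d\E\sum_{i\in U}(\partial_iP(x))^2\gtrsim\E|\nabla P|^2$. Iteration gives $\norm{\nabla^jP}_2\lesssim\norm P_2$, and \eqref{eq:vec} gives the bounds in $L^r$. The comparison with $\E|P|$ follows from the case $r=4$ by H\"older's inequality. The last bound follows by solving the triangular system for $P$ in terms of the numbers $\E\,\partial_SP=O(\norm P_2)$.

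(c) The Hessian of $g$ is symmetric and its absolute row sums are at most $2t\lambda$. So it has bounded operator norm. Let $u=|\nabla g|$ and let $v$ be a unit vector along $\nabla g(x)$. Then $u(x)-u(x^{\oplus i})\le2x_i\sum_{j\ne i}v_j\partial_{\{i,j\}}g(x)$, and so $|\nabla^+u|\lesssim1$. Thus $\Var(u^2)\lesssim\E u^2|\nabla^+u|^2\lesssim\E u^2$. The moment bound follows from \eqref{eq:as}, \eqref{eq:vec} and (b).
\end{proof}

We measure distance by $\Delta(\mu,\mu')=(\KL(\mu\|\mu')+\KL(\mu'\|\mu))^{1/2}$.

\begin{lemma}\label{lem:dist}
Let $\mu,\mu',\nu$ be fields, $g=\log(\mu'/\mu)$ and $\Delta=\Delta(\mu,\mu')$.
\begin{enumerate}
\item[(a)] $\Var_\mu g\asymp\KL(\mu\|\mu')\asymp\Delta^2$, so $\norm g_\mu\lesssim\Delta+\Delta^2$. Also $\int\sqrt{\mu\mu'}\le e^{-c\Delta^2}$.
\item[(b)] $\Delta\lesssim\Delta(\mu,\nu)+\Delta(\nu,\mu')$.
\item[(c)] $\norm P_{\mu'}\le e^{C\Delta}\norm P_\mu$ for $P\in\cP_d$.
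\end{enumerate}
\end{lemma}
\begin{proof}
By convexity, $\mu_s\propto\mu e^{sg}$ is a field for $s\in[0,1]$. We have $\frac d{ds}\E_{\mu_s}H=\operatorname{Cov}_{\mu_s}(H,g)$. For any logarithm $h$ of a ratio of fields, Lemma \ref{lem:poly}(c) gives
\begin{equation}\label{eq:ode}
\Big|\frac d{ds}\norm{\nabla h}_{\mu_s}^2\Big|\lesssim\norm{\nabla h}_{\mu_s}\norm{\nabla g}_{\mu_s}.
\end{equation}
Let $A(s)=\log\E_\mu e^{sg}$, so that $A(0)=A(1)=0$ and $A''(s)=\Var_{\mu_s}g\asymp\norm{\nabla g}^2_{\mu_s}$. Taking $h=g$ shows that $A''(s)\asymp A''(0)$ on $[0,1]$. Part (a) follows, because $\KL(\mu\|\mu')=-A'(0)$, $\Delta^2=A'(1)-A'(0)$ and $\int\sqrt{\mu\mu'}=e^{A(1/2)}$.

Integrating \eqref{eq:ode} along the path from $\nu$ to $\mu$ gives $\norm{\nabla g}_\mu\le\norm{\nabla g}_\nu+C\Delta(\mu,\nu)$. Writing $g=\log(\mu'/\nu)-\log(\mu/\nu)$ gives (b). For (c), integrate $|\frac d{ds}\E_{\mu_s}P^2|\lesssim\Delta\norm P_{4,\mu_s}^2\lesssim\Delta\E_{\mu_s}P^2$.
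\end{proof}

\section{Sums of Exponentials on a Small Cube}\label{sec:small}

This section is deterministic. We show that exponentials of polynomials are linearly independent, and can be recovered from their sum, if the exponents differ in many disjoint places. Inequalities between functions are pointwise.

\begin{theorem}\label{thm:small}
For all $k,t,d$ there is $M$, and for every $m$ there is $\Gamma$, such that the following holds for all small enough $\eta$ and $\xi=\eta^\Gamma$. Let $(g_a)$ be at most $k$ polynomials in $\cP_t$ on $\{\pm1\}^m$ with $|g_a|\le\log(1/\eta)$. For $a\ne b$, suppose that $g_a-g_b$ has $M$ disjoint monomials of some degree $t_{ab}\ge1$ with coefficients of magnitude at least $\eta$, and that its coefficients of higher degree have magnitude at most $\xi$.
\begin{enumerate}
\item[(a)] For all $P_a\in\cP_d$, $\ \max|\sum_aP_ae^{g_a}|\ge\xi\max_a\max|P_a|$.
\item[(b)] Let $(g_a')$ be equally many polynomials in $\cP_t$ with $|g_a'|\le\log(1/\eta)$. Suppose that the coefficients of $g_a'-g_b'$ of degree above $t_{ab}$ have magnitude at most $\xi$, and that $|\sum_ae^{g_a}-\sum_ae^{g_a'}|\le\xi$. Then $|g_a'-g_{\pi(a)}|\le\eta$ for some permutation $\pi$ and all $a$.
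\end{enumerate}
\end{theorem}

Example \eqref{eq:example} shows that (b) needs its condition on degrees. We first prove exact versions of both parts. Call a polynomial \emph{$M$-rich} if it is not constant and has $M$ disjoint monomials of top degree with nonzero coefficients.

\subsection{Leading Terms}

Here we use variables $y\in\{0,1\}^m$. An \emph{expression} is a formal sum of terms $Pe^g$, with distinct multilinear exponents $g$ satisfying $g(0)=0$ and nonzero multilinear coefficients $P$. Its \emph{size} is the maximum of the number of terms and the degrees of the coefficients. After any operation we move constants from the exponents into the coefficients and collect terms.

A polynomial of degree $s\ge0$ is \emph{definite} if all $\binom ms$ coefficients of degree $s$ are nonzero and have one sign. Write $g\succ g'$ if $g-g'$ is definite with positive sign. This relation is transitive and compatible with addition. A term $Pe^g$ \emph{leads} an expression if $P$ is definite and $g\succ g'$ for every other exponent $g'$. We use three properties, which hold when the number of variables stays large compared with the degrees.
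\begin{enumerate}
\item[(L1)] Fixing variables does not change the remaining top coefficients of a definite polynomial. So a leading term stays leading.
\item[(L2)] The product of two leading terms leads the product of the expressions.
\item[(L3)] Given an expression of bounded size and degree, one can set all but $m'$ variables to zero so that it becomes empty or has a leading term. Here $m'\to\infty$ as $m\to\infty$.
\end{enumerate}
For (L3), color each monomial by the signs of its coefficients in all differences of exponents and all subset sums of the $P$'s. Ramsey's theorem gives a set of variables on which each of these polynomials is zero or definite.

\begin{claim}\label{claim:lead}
An expression of size at most $K$, with exponents in $\cP_t$ and a leading term, is not the zero function if $m$ is large enough in terms of $K$ and $t$.
\end{claim}
\begin{proof}
The case $t=0$ is clear. Otherwise write $F=\sum_{a\le\nu}V_ae^{h_a}$, where the $h_a$ are the distinct degree-$t$ parts of the exponents and the $V_a$ have exponents in $\cP_{t-1}$. We induct on $t$ and then on $\nu$, for all $K$ at once. If $\nu=1$, divide by $e^{h_1}$ to lower $t$.

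Let $\nu\ge2$, with the leading term in $V_2e^{h_2}$. After dividing by $e^{h_1}$ we have $h_1=0$ and $h_2\succ h_a$ for all $a\ne2$. Apply (L3) to $V_1$. If this lowers $\nu$, we are done by (L1) and induction. Otherwise $V_1$ and $V_2$ have leading terms $P_1e^{g_1}$ and $P_2e^{g_2}$. Let superscripts $0$ and $1$ indicate the value given to the last variable, and put
\[
G=V_1^0F^1-V_1^1F^0=\sum_{a\ge2}\big(V_1^0V_a^1e^{h_a^1-h_a^0}-V_1^1V_a^0\big)e^{h_a^0}.
\]
We claim that the bracket for $a=2$ has a leading term. Its two products are led by
\[
P_1^0P_2^1e^{g_1^0+g_2^1+h_2^1-h_2^0}\qquad\text{and}\qquad P_1^1P_2^0e^{g_1^1+g_2^0}.
\]
If $t\ge2$, then $h_2^1-h_2^0\succ0$ has degree $t-1$, while $g_i^1-g_i^0$ has degree at most $t-2$. So the first term leads. If $t=1$, then $h_2^1-h_2^0$ is a number $c>0$. The bracket is then a polynomial whose top part is $e^c-1$ times that of $P_1^0P_2^0$, so it is definite.

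For $a>2$ we have $h_2^0\succ h_a^0$ in degree $t$, so this term leads $G$. Now $G$ has bounded size and at most $\nu-1$ distinct degree-$t$ parts. By induction it is not the zero function, and hence neither is $F$.
\end{proof}

\subsection{Independence and Uniqueness}

\begin{fact}[\cite{RV13}; see {\cite[Theorem 1.3]{MNV16}}]\label{fact:rv}
For fixed $t$, the fraction of the cube on which an $M$-rich polynomial in $\cP_t$ takes any given value tends to $0$ uniformly as $M\to\infty$.
\end{fact}

\begin{lemma}\label{lem:indep}
Let $M$ be large in terms of $k,t,d$. Suppose $g_1,\dots,g_k\in\cP_t$ have $M$-rich pairwise differences. If $\sum_aP_ae^{g_a}=0$ on $\{\pm1\}^m$ with $P_a\in\cP_d$, then every $P_a$ is zero.
\end{lemma}
\begin{proof}
We may assume $k\ge2$. Suppose $P_1(z^*)\ne0$. Take $M_1$ for which the fraction in Fact \ref{fact:rv} is below $1/k$. For large $M$ we can greedily choose many disjoint sets of variables $W_1,\dots,W_{m'}$, each containing $M_1$ disjoint top monomials of every $g_a-g_1$, $a>1$. Fix the variables outside $W_i$ as in $z^*$. Fact \ref{fact:rv} gives a subset $W_i'\subseteq W_i$ such that flipping $W_i'$ in $z^*$ changes the value of every $g_a-g_1$.

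Let $y_i$ indicate whether $W_i'$ is flipped. In these variables the sum is an expression in which $P_1(0)\ne0$ and all linear coefficients of each $g_a-g_1$ are nonzero. When we apply (L3), the first term can neither vanish nor merge with another. So we obtain a leading term, contradicting Claim \ref{claim:lead}.
\end{proof}

\begin{lemma}\label{lem:unique}
Let $M$ be large in terms of $k,t$, and let $g_1,\dots,g_k,g_1',\dots,g_k'\in\cP_t$. For $a\ne b$, suppose $g_a-g_b$ is $M$-rich of degree $t_{ab}$ and $\deg(g_a'-g_b')\le t_{ab}$. If $\sum_ae^{g_a}=\sum_ae^{g_a'}$, then the two lists agree up to order.
\end{lemma}
\begin{proof}
Let $M_0$ be given by Lemma \ref{lem:indep} for up to $2k$ terms. We build a decision tree. Whenever a difference of two of the $2k$ polynomials is neither constant nor $M_0$-rich, query the variables of a maximal family of its disjoint top monomials. This lowers its degree, so the tree has bounded depth. Let $W$ be the set of all variables queried in the tree, and take $M>|W|$. Then each $g_a-g_b$ has a top monomial avoiding $W$.

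On a leaf, group the polynomials that differ by constants. By Lemma \ref{lem:indep}, the terms cancel within each group. The $g_a$ lie in different groups, so $g_a'=g_{\pi(a)}$ on the leaf for some permutation $\pi$. It follows that $t_{\pi(a)\pi(b)}\le t_{ab}$, and summing over pairs shows that equality holds. Hence $g_a'-g_b'$ and $g_{\pi(a)}-g_{\pi(b)}$ have the same coefficients on the monomials of degree at least $t_{ab}$ that avoid $W$. These coefficients are not all zero.

Order polynomials lexicographically by their coefficients on monomials avoiding $W$, with higher degrees first. We have shown that $g_a'>g_b'$ exactly when $g_{\pi(a)}>g_{\pi(b)}$. This determines $\pi$, so every leaf has the same $\pi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:small}]
Take $M$ from the two lemmas, and regard $\xi\in[0,1]$ as a free parameter. In the bounds on coefficients and in the conclusion of (b), replace $\eta$ by $\log(1+\eta)$ and $\xi$ by $\log(1+2\xi)$. This strengthens the statement. In (a), normalize $\max_a\max|P_a|=1$. Count equality in a conclusion as a violation.

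Use the values $e^{g_a(z)}$, $e^{g_a'(z)}$ and $P_a(z)$ as coordinates. Each $\exp(2^m\hat g(S))$ is a Laurent monomial in the $e^{g(z)}$. So the violating configurations, together with $\eta$ and $\xi$, form a semialgebraic set. For fixed $\eta$ they form compact sets that shrink as $\xi\downarrow0$, and the intersection is empty by Lemmas \ref{lem:indep} and \ref{lem:unique}. Thus the supremum of the $\xi$ with no violation is a positive semialgebraic function of $\eta$. Every such function exceeds some fixed power of $\eta$ near zero \cite[Section 2.6]{BCR98}.
\end{proof}

\section{Reducing to Regular Form}\label{sec:regular}

We now show that, after conditioning on $O(1)$ coordinates, a random cube satisfies the hypotheses of Theorem \ref{thm:small} with probability close to one.

\begin{definition}
A polynomial $u$ of degree $s\ge1$ is \emph{$(\eta,\tau)$-spread} if there are weights $0\le a_S\le\hat u(S)^2$ on the sets of size $s$ such that $\sum_Sa_S=\eta^2$ and $a_i:=\sum_{S\ni i}a_S\le\tau\eta^2$ for all $i$.
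\end{definition}

\begin{lemma}\label{lem:spread}
For all $M$ and $\beta>0$ there are $m$ and $\tau,c>0$ with the following property. If $u$ is $(\eta,\tau)$-spread of degree $s\le t$ and $X$ is the random $m$-cube of any field, then with probability at least $1-\beta$, $u\circ X$ has $M$ disjoint monomials of degree $s$ with coefficients of magnitude at least $c\eta$.
\end{lemma}
\begin{proof}
Fix $\lfloor m/t\rfloor$ disjoint sets $I$ of $s$ colors each. The coefficient $T_I$ of $z^I$ in $u\circ X$ is $\sum\hat u(S)x^S$, over the $s$-sets $S$ that have one coordinate of each color in $I$ and on which $x$ and $x'$ differ everywhere. Given $\cG$, the $T_I$ are polynomials of degree $s$ in disjoint sets of fair signs. So they are independent. The Bonami and Paley--Zygmund inequalities give $T_I^2\ge\frac12\E[T_I^2\mid\cG]$ with conditional probability at least $9^{-t}/4$. Choose $m$ so that this holds for at least $M$ sets $I$ with probability $1-\beta/2$.

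By Lemma \ref{lem:cube}(b),
\[
\E[T_I^2\mid\cG]\ge Y_I:=\sum_Sa_S\,\mathbf 1[S\subseteq U\text{ and the labels of }S\text{ form }I],\qquad \E Y_I\gtrsim m^{-t}\eta^2 .
\]
The variable $Y_I$ is a function of $x$, $x'$, the labels and the marks, which are independent. Changing $x_i$, $x_i'$ or the label of $i$ changes it by at most $a_i$. The mark of a set $T$ has variance at most $4|\hat f(T)|$, and changing it changes $Y_I$ by at most $\sum_{i\in T}a_i$. The Efron--Stein and Poincar\'e inequalities give $\Var Y_I\lesssim\sum_ia_i^2\le t\tau\eta^4$. For small $\tau$, every $Y_I$ is therefore at least half its mean with probability $1-\beta/2$.
\end{proof}

\begin{definition}
Fix constants $\tau>0$ and $B\ge2$. Fields $\mu_1,\dots,\mu_k$ are in \emph{regular form} on a subcube $Q$ at scale $\eta$ if the following hold for all $a<b$.
\begin{itemize}
\item The pair is \emph{near}, meaning $\Delta(\mu_a,\mu_b)^2\le\log(1/\eta)$, or \emph{far}, meaning $\Delta(\mu_a,\mu_b)^2\ge B\log(1/\eta)$. These distances are taken on the whole cube.
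\item On $Q$ we have $\log(\mu_b/\mu_a)=u_{ab}+e_{ab}$ with $u_{ab},e_{ab}\in\cP_t$. Here $\norm{e_{ab}}_{\mu_a^Q}\le\eta^B$, and $u_{ab}$ is constant or $(\eta,\tau)$-spread.
\end{itemize}
Join $a$ and $b$ if they are near and $u_{ab}$ is constant. The connected components are called \emph{groups}.
\end{definition}

\begin{lemma}\label{lem:tree}
For any fields $\mu_1,\dots,\mu_k$ and small enough $\eta_0$, there is a decision tree of depth $O(1)$ such that the fields are in regular form on each leaf, at one of the scales $\eta_i=\eta_0^{(2B)^{-i}}$ with $i=O(1)$.
\end{lemma}
\begin{proof}
The intervals $(\log\frac1{\eta_i},B\log\frac1{\eta_i})$ are disjoint, so at most $k^2$ scales violate the first condition. We skip those scales. Start at the root and the first remaining scale, with all $e_{ab}=0$.

Suppose that at the current node and scale $\eta$, some $u=u_{ab}$ has degree $s\ge1$ and is not spread. Maximize $\sum a_S$ subject to $0\le a_S\le\hat u(S)^2$ and $a_i\le\tau\eta^2$. The maximum is below $\eta^2$, so at most $t/\tau$ coordinates have $a_i=\tau\eta^2$. Query them. By maximality, every $s$-set avoiding them has $a_S=\hat u(S)^2$. So on each resulting subcube $Q$ we have $|\nabla^su|\le\eta$. By Lemma \ref{lem:poly}(a), $u$ is within $O(\eta)$ of $\cP_{s-1}$ in $L^2(\mu_a^Q)$. Move the difference into $e_{ab}$.

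Conditioning increases the earlier errors by a constant factor. All errors are now $O(\eta)\le\sqrt\eta$, which is allowed at the next scale. Each step lowers $\sum\deg u_{ab}$, so there are at most $tk^2$ steps on any path.
\end{proof}

We will always choose constants in the following order: first $M$ and $\beta$, then $m$ and $\tau$ from Lemma \ref{lem:spread} with failure probability $\beta/k^2$, and then a large $B$. The scale $\eta$ is small in terms of all of these and of $\operatorname{codim}Q$. The notation $o(1)$ refers to $\eta\to0$.

\begin{lemma}\label{lem:typical}
Let $\mu_1,\dots,\mu_k$ be in regular form on $Q$ at scale $\eta$. Fix $a$, let $X$ be the random $m$-cube of $\mu_a^Q$, and put $g_b=\log(\mu_b/\mu_a)$.
\begin{enumerate}
\item[(a)] Nearness is transitive. If $b,b'$ are in one group then $\Delta(\mu_b^Q,\mu_{b'}^Q)\lesssim\eta^B$.
\item[(b)] Let $b$ be near $a$, and let $e\in\cP_t$ have $\norm e_{\mu_b^Q}\lesssim\eta^B$. With probability $1-o(1)$, $|g_b\circ X|\le2\log(1/\eta)$ and $|e\circ X|\le\eta^{B-1}$.
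\item[(c)] Let $b$ be far from $a$, and let $\norm H_{\mu_b^Q}\lesssim1$. With probability $1-o(1)$, $|(He^{g_b})\circ X|\le\eta^{c_0B}$, where $c_0>0$ depends only on $t,\lambda,\kappa$.
\item[(d)] With probability at least $1-\beta$, the following holds for all $b,b'$ that are near $a$ and in different groups. The polynomial $(g_b-g_{b'})\circ X$ has $M$ disjoint monomials of degree $t_{bb'}:=\deg u_{bb'}$ with coefficients of magnitude at least $\eta^2$, and its higher coefficients have magnitude at most $\eta^{B-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from Lemma \ref{lem:dist}(a,b), since $B$ is large. For (b) and (c) it suffices to consider one point drawn from $\mu_a$. Conditioning on $Q$ and a union bound over the $2^m$ vertices cost only a constant factor.

In (b), the mean of $g_b$ lies in $[-\log\frac1\eta,0]$ and its variance is $O(\log\frac1\eta)$. Lemma \ref{lem:dist}(c), applied to the polynomial $e\mathbf 1_Q$, gives $\norm{e\mathbf 1_Q}_{\mu_a}\le\eta^{B-o(1)}$. Both claims follow from Chebyshev's inequality.

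In (c), let $S=\{\mu_b\le\mu_a\}$. Both $\mu_a(S^c)$ and $\mu_b(S)$ are at most $\int\sqrt{\mu_a\mu_b}\le\eta^{4c_0B}$. So $\E_{\mu_a}|H|e^{g_b}\mathbf 1_{S\cap Q}=\E_{\mu_b}|H|\mathbf 1_{S\cap Q}\lesssim\eta^{2c_0B}$, and Markov's inequality applies.

In (d), $b$ and $b'$ are near each other, so $u_{bb'}$ is spread. Apply Lemma \ref{lem:spread} to $u_{bb'}$ and part (b) to $e_{bb'}$.
\end{proof}

\section{Strong Observability}\label{sec:obs}

Let $q_1,\dots,q_k$ be fields with average $\bar q$. For $\vec P=(P_1,\dots,P_k)\in\cP_d^k$ put $\norm{\vec P}^2=\sum_l\norm{P_l}_{q_l}^2$. The goal of this section is the following inequality.

\begin{theorem}\label{thm:obs}
There is $C=C(k,d,t,\lambda,\kappa)$ such that for $F=\sum_lP_lq_l$ and all $r\ge2$,
\[
\norm{F/\bar q}_{r,\bar q}\le r^C\big(\norm F_1+e^{-r}\norm{\vec P}\big).
\]
\end{theorem}

\subsection{A Recurrence for Discrete Derivatives}

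We return to expressions, now in $n$ variables. For $F=\sum_SF_Sy^S$ and $\rho\in(0,1)$, put $|F|_j=\rho^{-j}(\sum_{|S|=j}F_S^2)^{1/2}$ and $|F|_{<s}=\max_{j<s}|F|_j$. The coefficient of $y^S$ in $FG$ is $\sum_{S_1\cup S_2=S}F_{S_1}G_{S_2}$, so $|FG|_{<s}\lesssim|F|_{<s}|G|_{<s}$ with a constant depending only on $s$.

\begin{lemma}\label{lem:rec}
For all $K,t$ there is $D$ such that for every $s>D$ there are $C,\rho_0>0$ with the following property. Let $\rho\le\rho_0$, and let $F$ be an expression of size at most $K$ whose exponents $g\in\cP_t$ satisfy $|g|_j\le K$ for all $j$. Then $|F|_s\le C|F|_{<s}$.
\end{lemma}
\begin{proof}
Write $F=\sum_{a\le\nu}V_ae^{h_a}$ and induct on $t$ and $\nu$ as in Claim \ref{claim:lead}. The cases $t=0$ and $\nu=0$ are trivial. The power series gives $|e^{\pm h_1}|_{<s+1}\lesssim1$. So we may divide by $e^{h_1}$, doubling $K$, and assume $h_1=0$.

By induction on $t$ there is $D'$, independent of $s$, such that $|V_1|_{<s+1}\lesssim|V_1|_b$ for some $b\le D'$. If $|V_1|_b=0$ we can drop $V_1$ and lower $\nu$. Otherwise let $V=V_1/|V_1|_b$.

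Consider sets $I,I'$ of sizes $b$ and $b+1$. For a function $H$ let $H^I=\sum_AH_{I\cup A}y^A$ and $H^{I'}=\sum_AH_{I'\cup A}y^A$, where $A$ ranges over the sets disjoint from $I\cup I'$. Each is a signed sum of at most $2^{b+1}$ restrictions of $H$. In
\[
G=V^IF^{I'}-V^{I'}F^I
\]
the contribution of $V_1$ to $F$ cancels. So $G$ is an expression with at most $\nu-1$ distinct degree-$t$ parts, and it satisfies the hypotheses with a constant $K'$ independent of $s$. Induction on $\nu$ gives a threshold $D''$ for $G$. Set $D=D'+D''+1$ and $j=s-b-1>D''$. Then
\begin{equation}\label{eq:sumG}
\sum_{I,I'}|G|_j^2\lesssim\sum_{i<j}\sum_{I,I'}|G|_i^2 .
\end{equation}
The coefficients of $G$ are
\[
G_A=\sum_{A_1\cup A_2=A}\big(V_{I\cup A_1}F_{I'\cup A_2}-V_{I'\cup A_1}F_{I\cup A_2}\big).
\]
For $|A|\le j$, divide $G_A$ by $\rho^{2b+1+|A|}$ and take Euclidean norms over the triples $(I,I',A)$. Each product $V_SF_{S'}$ occurs $O(1)$ times. In each occurrence $|S|,|S'|\le s$ and $|S|+|S'|=2b+1+|A|+|A_1\cap A_2|$. There are three kinds of terms.
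\begin{itemize}
\item Terms with $|S'|<s$ contribute $O(|F|_{<s})$. These include all terms with $|A|<j$.
\item Terms with $|S'|=s$ and $A_1\ne\emptyset$ have $A_2=A$, so they contribute $O(\rho|F|_s)$.
\item The other terms are $V_IF_{I'\cup A}$ with $|A|=j$, one for each triple. Every pair $(I,S')$ of sizes $(b,s)$ occurs here, since we can choose $I'$ with $I\cap S'\subseteq I'\subseteq S'$. So these terms have norm at least $|V|_b|F|_s=|F|_s$.
\end{itemize}
Now \eqref{eq:sumG} gives $|F|_s\lesssim|F|_{<s}+\rho|F|_s$, which suffices for small $\rho$.
\end{proof}

\subsection{Observability for Very Close Fields}

\begin{lemma}\label{lem:close}
There are constants $D,C_1$ such that the following holds for all large integers $L$ and all $e^{-L}\le\rho\le L^{-C_1}$. Suppose $\norm{\vec P}\le1$ and $\Delta(q_1,q_l)\le\rho^{2t}$ for all $l$. Then there are $R\in\cP_D$ and a set $\cE$, with $q_l(\cE)\le e^{-L}$ for all $l$, such that
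\[
|F/q_1-R|\le\sqrt\rho\,\norm R_{q_1}+e^{-L}\ \text{ outside }\cE,\qquad \norm{F-Rq_1}_1\lesssim\sqrt\rho\,\norm R_{q_1}+e^{-L/2}.
\]
\end{lemma}
\begin{proof}
Let $g_l=\log(q_l/q_1)$ and $G=F/q_1=\sum_lP_le^{g_l}$. Take $D\ge t$ from Lemma \ref{lem:rec} with $K=\max(k,d,2^t)$. Put $J(H)=\sum_{j=0}^{D+1}|\nabla^jH|$, so that $J(HH')\le CJ(H)J(H')$ pointwise. Lemmas \ref{lem:poly} and \ref{lem:dist} give $\norm{J(g_l)}_{r,q_{l'}}\lesssim r^{t/2}\rho^{2t}$ for all $l,l'$. Taking $r=L^3$ shows that $\cE_0=\{\max_lJ(g_l)>\rho^t\}$ has measure at most $e^{-L^3}$ under every $q_{l'}$.

Fix $x\notin\cE_0$ and let $y_i$ indicate that $x_i$ is flipped. The degree-$j$ coefficients of a function $H$ in these variables have norm $2^j|\nabla^jH(x)|$. So Lemma \ref{lem:rec} gives
\begin{equation}\label{eq:pointwise}
|\nabla^{D+1}G(x)|\lesssim\rho\sum_{j\le D}|\nabla^jG(x)| .
\end{equation}

The function $G$ may have very large moments, so we pass to $\widetilde G=\sum_lP_l\sum_{i<2L}g_l^i/i!$. Until the last paragraph, norms are under $q_1$. Outside $\cE_0$ we have $J(G-\widetilde G)\le e^{-3L}\sum_lJ(P_l)$. H\"older's inequality gives
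\[
\norm{J(\widetilde G)}_{2L}\lesssim\sum_l\norm{J(P_l)}_{4L}\sum_{i<2L}\big(C\norm{J(g_l)}_{8L^2}\big)^i\le L^C,
\]
and hence $\norm{J(\widetilde G)\mathbf 1_{\cE_0}}_L\le L^Ce^{-L^2/2}$. Combining these bounds with \eqref{eq:pointwise},
\[
\norm{\nabla^{D+1}\widetilde G}_L\le C\rho\sum_{j\le D}\norm{\nabla^j\widetilde G}_L+L^Ce^{-3L}.
\]
Let $R$ be given by Lemma \ref{lem:poly}(a) for $\widetilde G$. The sum on the right is at most $L^C(\norm R_2+\norm{\nabla^{D+1}\widetilde G}_L)$. For large $C_1$ the second part can be absorbed on the left. Using Lemma \ref{lem:poly}(a) once more, we get
\[
\norm{(G-R)\mathbf 1_{\cE_0^c}}_L\le L^C(\rho\norm R_2+e^{-3L}).
\]

Let $\cE_1$ be the set of points outside $\cE_0$ where $|G-R|$ exceeds $e^2$ times this bound. Then $q_1(\cE_1)\le e^{-2L}$, and $q_l\le eq_1$ on $\cE_1$. So $\cE=\cE_0\cup\cE_1$ satisfies the first claim. The second follows because $\int_\cE|P_l|q_l\le e^{-L/2}$ and $\int_\cE|R|q_1\le e^{-L/2}\norm R_{q_1}$.
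\end{proof}

\subsection{Reducing to Very Close Fields}

Let $D$ be as in Lemma \ref{lem:close}. By Lemma \ref{lem:poly}(b) and the Paley--Zygmund inequality, there is $\beta>0$ such that $|R|\ge\frac12\norm R_\mu$ with probability at least $2\beta$, for every $R\in\cP_D$ and every field $\mu$ on a subcube. Take $M$ from Theorem \ref{thm:small} for coefficients of degree $D$. Then take $m,\tau$ as in Section \ref{sec:regular}, and $\Gamma$ from Theorem \ref{thm:small}. None of these depends on $B$.

\begin{lemma}\label{lem:sep}
Let $q_1,\dots,q_k$ be in regular form on $Q$ at scale $\eta$, and let $a$ range over one representative of each group. For all $R_a\in\cP_D$,
\[
\max_a\norm{R_a}_{q_a^Q}\le\eta^{-2\Gamma-2}\Big\lVert\sum_aR_aq_a^Q\Big\rVert_1 .
\]
\end{lemma}
\begin{proof}
Normalize the maximum to $1$ and let $a$ attain it. Let $H$ be the sum, so that $H/q_a=\sum_bR_be^{g_b}/q_b(Q)$ on $Q$, where $g_b=\log(q_b/q_a)$. Draw the random cube of $q_a^Q$. By Markov's inequality, $|H|/q_a\le\norm H_1/\eta$ at all its vertices with probability $1-o(1)$. With positive probability this holds together with $|R_a(x)|\ge1/2$ and the conclusions of Lemma \ref{lem:typical}(b,c,d). Apply Theorem \ref{thm:small}(a), with parameter $\eta^2$, to the terms near $a$. It gives $\eta^{2\Gamma}/2\le\norm H_1/\eta+k\eta^{c_0B}$, which suffices for large $B$.
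\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:obs}]
Normalize $\norm{\vec P}=1$. Since $q_l\le k\bar q$, every function $H$ satisfies
\begin{equation}\label{eq:basic}
\norm{Hq_l/\bar q}_{r,\bar q}\le k\norm H_{r,q_l}.
\end{equation}
With Lemma \ref{lem:poly}(b), this settles bounded $r$. For large $r$ let $L=\lceil r^3\rceil$. Apply Lemma \ref{lem:tree} with $\eta_0=L^{-C}$, where $C$ is so large that every scale is at most $1/L$. There are $O(1)$ leaves, so we may consider a single leaf $Q$, with scale $\eta$.

Put $\rho=\eta^{B/(3t)}$. For the group with representative $a$, let $F_a=\sum_l q_l(Q)P_l\,q_l^Q$ be its part of $F\mathbf 1_Q$. By Lemma \ref{lem:typical}(a), Lemma \ref{lem:close} applies to $F_a$ and gives $R_a$ and $\cE_a$. Let $\theta=\max_a\norm{R_a}_{q_a^Q}$. By Lemma \ref{lem:sep},
\[
\theta\lesssim\eta^{-2\Gamma-2}\big(\norm F_1+\sqrt\rho\,\theta+e^{-L/2}\big).
\]
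For large $B$ the middle term can be absorbed, so $\theta\le L^C(\norm F_1+e^{-L/2})$. Outside $\cE_a$ we have $|F_a|\le(|R_a|+\theta+e^{-L})q_a^Q$. On $\cE_a$ we use $\norm{P_l\mathbf 1_{\cE_a}}_{r,q_l}\le\norm{P_l}_{2r,q_l}e^{-L/(2r)}$. By \eqref{eq:basic} and Lemma \ref{lem:poly}(b), $\norm{F_a/\bar q}_{r,\bar q}\le r^C(\theta+e^{-r})$. Summing over groups and leaves completes the proof.
\end{proof}

\section{Estimating the Density Optimally}\label{sec:fit}

Both the mean and the second moment of a test function are linear in the unknown polynomials. This lets us find the polynomials and remove outliers in a single convex program.

\begin{theorem}\label{thm:fit}
Fix constants $K,d,C_0$, and let $\gamma\ge\eps$ be small enough. Suppose we are given fields $q_1,\dots,q_K$ such that $\norm{p-F^*}_1\le\gamma$ for some $F^*=\sum_lP_l^*q_l$ with $P_l^*\in\cP_d$ and $\norm{\vec P^*}\le C_0$. From the corrupted sample we can compute, in polynomial time, a function $F$ of the same form with $\norm{p-F}_1\le\gamma\log^{C}(1/\gamma)$.
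\end{theorem}
\begin{proof}
To $\vec P$ associate $\psi=\sum_lP_lq_l/\bar q$ and the Euclidean norm $\norm{\vec P}_*^2=\norm\psi_{\bar q}^2+\gamma^2\norm{\vec P}^2$. Call $\psi$ a \emph{test} if $\norm{\vec P}_*\le1$. Tests are bounded by $n^{O(1)}/\gamma$. Let $r=\log(1/\gamma)$. By Theorem \ref{thm:obs}, every test has $\norm\psi_{r,\bar q}\le\Lambda:=2r^C$. Let $T=e^4\Lambda^2$. Since $\norm{F^*/\bar q}_{\bar q}\lesssim1$ by \eqref{eq:basic}, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:tail}
\int(\psi^2-T)_+|F^*|\le T^{1-r/4}\int|\psi|^{r/2}|F^*|\lesssim T^{1-r/4}\Lambda^{r/2}=\gamma T .
\end{equation}

Let $p_0=\min(p,|F^*|)$. Then $\norm{p-p_0}_1\le\gamma$, $\norm{p_0-F^*}_1\le2\gamma$ and $|p_0-F^*|\le2|F^*|$. Give each point $x$ of the uncorrupted sample the weight $p_0(x)/(Np(x))$. Let $\omega^0$ be the resulting weights on the observed points $x_1,\dots,x_N$, with weight zero on points inserted by the adversary. Their total is at least $1-3\gamma$. We claim that for all weights $0\le\omega\le\omega^0$ of total at least $1-6\gamma$, and all tests $\psi$,
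\begin{equation}\label{eq:stable}
\Big|\sum_i\omega_i\psi(x_i)^j-\int F^*\psi^j\Big|\le\sigma:=C\gamma\Lambda^2\qquad(j=1,2).
\end{equation}
Indeed $|\psi|^j\le1+T+(\psi^2-T)_+$. So by \eqref{eq:tail}, replacing $F^*$ by $p_0$ costs $O(\gamma T)$. Replacing $p_0$ by the weighted uncorrupted sample costs a negligible amount, and it preserves the bound \eqref{eq:tail}. Removing weight $6\gamma$ therefore costs another $O(\gamma T)$.

The algorithm finds weights $0\le\omega_i\le1/N$ of total at least $1-3\gamma$, and $F=\sum_lP_lq_l$ with $\norm{\vec P}\le2C_0$, such that
\[
\Big|\sum_i\omega_i\psi(x_i)^j-\int F\psi^j\Big|\le2\sigma\qquad\text{for all tests $\psi$ and }j=1,2 .
\]
These are a Euclidean norm bound and an operator norm bound on linear functions of $(\omega,\vec P)$. So this is a semidefinite program, and $(\omega^0,\vec P^*)$ is feasible.

Consider any solution. The weights $\omega'=\min(\omega,\omega^0)$ have total at least $1-6\gamma$, so they satisfy \eqref{eq:stable}. The remainder $\omega''=\omega-\omega'$ has total at most $3\gamma$. Let $\theta=\norm{\vec P-\vec P^*}_*$ and assume $\theta\ge6C_0\gamma$. The test $\psi$ associated with $(\vec P-\vec P^*)/\theta$ has $F-F^*=\theta\psi\bar q$ and $\norm\psi_{\bar q}^2\ge3/4$. Therefore
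\[
\sum_i\omega_i''\psi(x_i)\ge\tfrac34\theta-3\sigma,\qquad \sum_i\omega_i''\psi(x_i)^2\le\theta\Lambda^3+3\sigma .
\]
The Cauchy--Schwarz inequality gives $(\frac34\theta-3\sigma)_+^2\le3\gamma(\theta\Lambda^3+3\sigma)$. So in every case $\norm{F-F^*}_1\le\theta\lesssim\gamma\Lambda^3$.
\end{proof}

\section{Learning Components from an Approximate Density}\label{sec:decode}

\begin{definition}
A \emph{$\delta$-oracle} for a field $q$ is an efficiently computable function $\cO$ such that $|\cO-p/q|\le\delta$ with probability at least $1-\delta$ under $q$.
\end{definition}

By \eqref{eq:example} we cannot expect to recover the components globally. We recover them on each piece of a partition.

\begin{theorem}\label{thm:decode}
Suppose we are given a field $q$ with $\Delta(q,p_j)\lesssim1$ and a $\delta$-oracle for $q$, with $\delta$ small enough. In time $\poly(n/\delta)$ we can compute a list of fields that has the following property with high probability. There is a partition of $\{\pm1\}^n$ into $O(1)$ subcubes of codimension $O(1)$ such that for each part $Q$, some $\mu$ in the list has $\Delta(\mu^Q,p_j^Q)\le\delta^c$.
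\end{theorem}
\begin{proof}
A product of two fields has the same width and log-Sobolev constant. So Lemma \ref{lem:poly}(b) gives $c_1>0$ such that $\E|H|\ge c_1\norm H_2$ for $H\in\cP_t\otimes\cP_t$, under $q^Q\otimes q^Q$ and for every $Q$. Let $\beta=c_1^2/32$. Choose $M,m,\tau,\Gamma$ and then $B$ as before. Apply Lemma \ref{lem:tree} to $q,p_1,\dots,p_k$ with $\eta_0=\delta^{1/B}$. The leaves form our partition.

Fix a leaf $Q$ with scale $\eta$. Consider the groups that are near $q$ and contain a component of $p$. Choose a representative $p_a$ from each, taking $p_j$ from its own group. The algorithm tries all $n^{O(1)}$ possibilities for $Q$, $\eta$, the number of representatives and the degrees $t_{ab}$, so we may assume these are known. On $Q$ define
\[
g_a=\log(W_ap_a/q)\in\cP_t,\qquad W_a=\sum_{l\text{ in the group of }a}w_l\frac{p_l(Q)}{p_a(Q)}\asymp1 .
\]

\emph{Decomposing on one cube.} Draw the random cube $X$ of $q^Q$, with endpoints $x=X(\mathbf 1)$ and $x'=X(-\mathbf 1)$. Put $\xi=\eta^{3\Gamma}$. We apply Lemma \ref{lem:typical}(b) with $e=\log(p_l^Q/p_a^Q)$ to merge each group, and Lemma \ref{lem:typical}(c) to discard the far components. With probability $1-o(1)$, at every vertex of the cube,
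\[
\Big|\cO-\sum_ae^{g_a}\Big|\le\delta+O(\eta^{B-3})+k\eta^{c_0B}\le\xi/4 .
\]
With probability at least $1-2\beta$, this holds and the $g_a\circ X$ also satisfy the hypotheses of Theorem \ref{thm:small} with parameter $\eta^3$.

Search a grid of size $\poly(1/\eta)$ for polynomials $g_a'\in\cP_t$ on $\{\pm1\}^m$ that satisfy the bounds on values and coefficients in Theorem \ref{thm:small}(b), and have $|\sum_ae^{g_a'}-\cO\circ X|\le\xi/2$. On the event above, rounding the $g_a\circ X$ gives a solution, and every solution is within $\eta^3$ of them up to order. Let $Y=\sum_ag_a'(\mathbf 1)g_a'(-\mathbf 1)$, or $Y=0$ if the search fails. This number does not depend on the order. Hence
\begin{equation}\label{eq:labels}
\Pr\big[\,|Y-H(x,x')|>\eta^2\,\big]\le2\beta,\qquad\text{where }H(x,x')=\sum_ag_a(x)g_a(x').
\end{equation}

\emph{Combining the cubes.} The pair $(x,x')$ has law $q^Q\otimes q^Q$, and $\norm H_2\le1/\eta$. Using polynomially many independent cubes, find $\widehat H\in\cP_t\otimes\cP_t$ that minimizes $\E|Y-\widehat H(x,x')|$ to within $\eta^2$, subject to $\norm{\widehat H}_2\le1/\eta$. Let $G=\widehat H-H$ and let $\cE$ be the event in \eqref{eq:labels}. Then
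\[
\eta^2\ge\E|Y-\widehat H|-\E|Y-H|\ge\E|G|-2\E|G|\mathbf 1_\cE-2\eta^2\ge(c_1-2\sqrt{2\beta})\norm G_2-2\eta^2 .
\]
So $\norm G_2\lesssim\eta^2$.

\emph{Extracting a component.} View these kernels as operators on $\cP_t\subset L^2(q^Q)$, so that $\norm G_2$ is the Hilbert--Schmidt norm. The operator $H=\sum_ag_a\otimes g_a$ has rank at most $k$. Let $\Pi$ project onto the top $k$ left singular vectors of $\widehat H$. Then
\[
\norm{(I-\Pi)g_j}_{q^Q}^2\le\norm{(I-\Pi)H}_{\mathrm{op}}\le2\norm G_2\lesssim\eta^2 .
\]
Take an $\eta$-net of the ball of radius $1/\eta$ in the range of $\Pi$. It has polynomial size and contains some $\hat g$ within $O(\eta)$ of $g_j$. For each net point $\hat g$, find $f\in\Theta$ that minimizes the convex function $\Var_{q^Q}(f-\log q-\hat g)$ to within $\eta^2$, and add $\mu_f$ to the list. For the correct $\hat g$, the choice $f_j$ has value $O(\eta^2)$. So $\Var_{q^Q}(f-f_j)\lesssim\eta^2$. Since $\Delta(q,p_j)\lesssim1$, Lemma \ref{lem:dist}(c) gives the same bound under $p_j^Q$. By Lemma \ref{lem:dist}(a), $\Delta(\mu_f^Q,p_j^Q)\lesssim\eta\le\delta^{\Omega(1)}$.
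\end{proof}

Polynomial corrections now more than make up for the loss in the exponent.

\begin{corollary}\label{cor:taylor}
There are $O(1)$ fields $\mu_l$ in this list, and polynomials $P_l$ of degree $O(1)$ with $\norm{P_l}_{\mu_l}\lesssim1$, such that $\norm{p_j-\sum_lP_l\mu_l}_1\le\delta^6$.
\end{corollary}
\begin{proof}
For each part $Q$ and its field $\mu$, let $g=\log(p_j^Q/\mu^Q)$ and $s=\lceil7/c\rceil$. Put $P=\mu(Q)^{-1}\mathbf 1_Q\sum_{i<s}g^i/i!$. This polynomial has bounded degree and norm. The Taylor remainder of $e^g$ is at most $|g|^s(1+e^g)$. So by Lemmas \ref{lem:poly}(b) and \ref{lem:dist}(a),
\[
\norm{p_j^Q-P\mu}_1\le\E_{\mu^Q}|g|^s+\E_{p_j^Q}|g|^s\lesssim\delta^7 .
\]
Sum over $Q$ with weights $p_j(Q)$.
\end{proof}

\section{Full Algorithm}\label{sec:full}

We can now state the main theorem formally.

\begin{theorem}\label{thm:main}
For all $k,\alpha,t,\lambda,\kappa$ there are a constant $C$ and an algorithm with the following guarantee. Let $\Theta$ be a high-temperature class with parameters $(t,\lambda,\kappa)$. Let $p=\sum_{j\le k}w_j\mu_{f_j}$ be a mixture with $f_j\in\Theta$ and $w_j\ge\alpha$. Given $\eps\in(0,1/2)$ and an $\eps$-corrupted sample of size $N=\lceil(n/\eps)^C\rceil$, the algorithm runs in time $\poly(n/\eps)$ and with probability at least $0.9$ outputs a distribution $\hat p$ with
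\[
d_{\mathrm{TV}}(p,\hat p)\le C\eps\log^C(2/\eps).
\]
The output is proportional to $(\sum_lP_lq_l)_+$, with $O(1)$ fields $q_l$ and polynomials $P_l$ of degree $O(1)$. It can be evaluated and sampled to inverse polynomial accuracy in polynomial time.
\end{theorem}

We may assume that $\eps$ is below any constant we choose, since otherwise the bound is trivial for large $C$. It remains to supply the first references and oracles. We use two known estimators.

\begin{fact}[\cite{CSV17,DKK20}]\label{fact:list}
Suppose a finite set of vectors has a subset of relative size $\alpha'$ whose covariance is at most $\sigma^2I$. In polynomial time one can output $O_{\alpha'}(1)$ vectors, one of which is within $O_{\alpha'}(\sigma)$ of the mean of that subset.
\end{fact}

\begin{fact}[\cite{DKK17,SCV18}]\label{fact:mean}
Suppose a finite set of vectors has covariance at most $\sigma^2I$, and a small enough fraction $\eps'$ of them is replaced. In polynomial time one can estimate the original mean to within $O(\sigma\sqrt{\eps'})$.
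\end{fact}

\subsection{Finding References at Constant Distance}

\begin{lemma}\label{lem:refs}
In polynomial time we can compute $O(1)$ fields such that every $p_j$ has $\Delta(q,p_j)\lesssim1$ for some $q$ among them.
\end{lemma}
\begin{proof}
Fix $j$, and take expectations under $p_j$. For $s=0,\dots,t$ we construct $O(1)$ linear functionals on $\cP_s$, one of which satisfies
\begin{equation}\label{eq:functional}
|\ell(P)-\E P|\lesssim\sqrt{\Var P}\qquad\text{for all }P\in\cP_s .
\end{equation}
Start with $\ell(1)=1$. Suppose $\ell$ satisfies \eqref{eq:functional} on $\cP_{s-1}$. For $|S|=s$, solve a triangular system to find $A_S\in x^S+\cP_{s-1}$ with $\ell(\partial_TA_S)=0$ for $1\le|T|<s$. Let $A=\sum_Sv_SA_S$. By \eqref{eq:functional}, $\E(\partial_TA)^2\lesssim\Var(\partial_TA)$ for these $T$. The Poincar\'e inequality then gives $\E|\nabla^iA|^2\lesssim\E|\nabla^{i+1}A|^2$ for $1\le i<s$. Hence $\Var A\lesssim|\nabla^sA|^2=|v|^2$.

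So the vector $(A_S)$ has covariance $O(1)\cdot I$ under $p_j$. At least half of the samples from $p_j$ survive the corruption. On the survivors this vector has bounded second moments about its true mean. Fact \ref{fact:list} therefore gives $O(1)$ candidates, one of which is within $O(1)$ of $(\E A_S)$. Use each candidate to define the values $\ell(A_S)$. Any $P\in\cP_s$ can be written as $A+P'$ with $P'\in\cP_{s-1}$. Here $|v|^2=|\nabla^sP|^2\lesssim\Var P$ by Lemma \ref{lem:poly}(b), and so $\Var P'\lesssim\Var P$. This proves \eqref{eq:functional} on $\cP_s$.

For each final $\ell$, maximize the concave function $\ell(f)-\log Z(f)$ over $\Theta$ to within $1$, by projected gradient ascent. For the correct $\ell$, comparison with $f_j$ gives
\[
\KL(p_j\|\mu_f)\le1+\ell(f-f_j)-\E(f-f_j)\le1+C\Delta(p_j,\mu_f).
\]
By Lemma \ref{lem:dist}(a), $\Delta(p_j,\mu_f)\lesssim1$. The construction does not depend on $j$.
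\end{proof}

\subsection{Achieving Constant Accuracy}

\begin{lemma}\label{lem:start}
Fix a constant $\delta_0>0$ and let $\eps$ be small enough. Given fields $q_1,\dots,q_k$ with $\Delta(q_j,p_j)\lesssim1$, we can compute a $\delta_0$-oracle for each $q_j$ in polynomial time.
\end{lemma}
\begin{proof}
Let $q=q_j$. Fix a sufficiently fast growing sequence of $k+1$ constants. It has consecutive terms $\Delta_1\ll\Delta_2$ such that no $\Delta(q,q_l)$ lies between them. The algorithm can estimate these distances, and any fixed factor of slack in the gap is harmless. Put
\[
\cN=\{l:\Delta(q,q_l)\le\Delta_1\},\qquad p_\cN=\sum_{l\in\cN}w_lp_l,\qquad \phi=\frac{p_\cN}{p_\cN+q}.
\]
We will estimate $\phi$ with squared error $O(\theta)$ in $L^2(q)$, where $\theta$ is a constant that is small in terms of $\delta_0$.

First, $\phi$ is close to a polynomial. It is a fixed bounded continuous function of $y=(\log(w_lp_l/q))_{l\in\cN}$. By Lemmas \ref{lem:poly}(c) and \ref{lem:dist}, $\int e^{2c|y|}(p_\cN+q)\le C$, where $c$ and $C$ depend on $\Delta_1$. Polynomials approximate every bounded continuous function in the norm $\sup_y|\cdot|e^{-c|y|}$. This classical fact follows from the Hahn--Banach theorem, since a signed measure that has an exponential moment and annihilates all polynomials is zero. So some $P^*\in\cP_D$ has $\int(P^*-\phi)^2(p_\cN+q)\le\theta$. The degree $D$ depends on $\Delta_1$ and $\theta$ but not on $\Delta_2$.

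Next, we estimate the moments of $p_\cN$. Let $S=\{x:q_l(x)\le q(x)\text{ for all }l\notin\cN\}$. By Lemma \ref{lem:dist}(a), $q(S^c)$ and the $q_l(S)$ for $l\notin\cN$ are at most $ke^{-c\Delta_2^2}$. Recall that
\[
\mu'(\cE)\le\frac{\KL(\mu'\|\mu)+\log2}{\log(1/\mu(\cE))}
\]
for every event $\cE$. It follows that $p_l(S^c)$ for $l\in\cN$, and $p_l(S)$ for $l\notin\cN$, tend to $0$ as $\Delta_2\to\infty$. Let $\Phi$ be the vector formed by an orthonormal basis of $\cP_{2D}$ in $L^2(q)$. The vectors $\Phi(x_i)\mathbf 1_S(x_i)$ are then an $\eps'$-corruption of the uncorrupted vectors $\Phi(x)\mathbf 1[\text{the component of }x\text{ is in }\cN]$. Here $\eps'\to0$ as $\Delta_2\to\infty$ and $\eps\to0$. By Lemma \ref{lem:dist}(c), the latter vectors have covariance bounded in terms of $\Delta_1$ and $D$. So Fact \ref{fact:mean} estimates $\int\Phi\,p_\cN$ to any desired constant Euclidean accuracy.

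In particular, on the ball $\{P\in\cP_D:\norm P_q\le2\}$ we know the quadratic function
\[
\int(1-P)^2p_\cN+\int P^2q=\int(P-\phi)^2(p_\cN+q)+\text{const}
\]
to within $\theta$. The estimate is convex, and its minimizer $\widehat P$ has $\norm{\widehat P-\phi}_q^2\le3\theta$. Let $\cO=\widehat P/(1-\widehat P)$, set to $0$ where this is undefined. We have $p_\cN/q=\phi/(1-\phi)$, and this ratio is at most $3/\delta_0$ with $q$-probability at least $1-\delta_0/3$. For small $\theta$ we thus get $|\cO-p_\cN/q|\le\delta_0/2$ with probability at least $1-2\delta_0/3$. Finally, $\Delta(q,p_l)\gtrsim\Delta_2$ for $l\notin\cN$. By Lemma \ref{lem:dist}(a), these components contribute at most $\delta_0/2$ to $p/q$ with probability at least $1-\delta_0/3$.
\end{proof}

\subsection{Hypothesis Testing and Iteration}

Suppose we have polynomially many distributions that we can evaluate and sample. The minimum distance estimate \cite[Chapter 6]{DL01} compares them with the sample on the sets where one density exceeds another. It returns a candidate whose $L^1$ error is at most three times the best error, plus four times the largest error of the empirical measure on these sets. For our sample the second term is $O(\eps)$. We call this step \emph{selection}.

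\medskip
\noindent\textsc{Full Algorithm}
\begin{enumerate}
\item Compute the fields of Lemma \ref{lem:refs}. Run Steps 2--5 for every $k$-tuple $(q_1,\dots,q_k)$ of them.
\item Set $\delta=\delta_0$ and compute $\delta$-oracles by Lemma \ref{lem:start}.
\item Apply Theorem \ref{thm:decode} to each $q_j$ and take the union of the lists.
\item Set $\gamma=\max(\eps,\delta^6)$. Apply Theorem \ref{thm:fit} to every $K$-tuple from the list, for a suitable constant $K$. Replace each output $F$ by $F_+/\int F_+$, discarding it if $\int F_+<1/2$. Select one candidate $\hat p$.
\item If $\gamma=\eps$, record $\hat p$. Otherwise use the functions $\hat p/q_j$ as the new oracles, replace $\delta$ by $\delta^2$ and return to Step 3.
\item Select one of the recorded distributions.
\end{enumerate}
Runs that are infeasible or exceed their time bound are abandoned.

\begin{proof}[Proof of Theorem \ref{thm:main}]
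By Lemma \ref{lem:refs}, some tuple has $\Delta(q_j,p_j)\lesssim1$ for all $j$. This bound fixes the constants in Theorem \ref{thm:decode} and Corollary \ref{cor:taylor}, and hence those in Theorem \ref{thm:fit}. We choose $\delta_0$ small in terms of these constants. We then take $\eps$ small enough for Lemma \ref{lem:start}.

Consider a pass through the loop for this tuple, starting with valid $\delta$-oracles. Sum Corollary \ref{cor:taylor} over the components with weights $w_j$. This shows that some $K$-tuple satisfies the hypothesis of Theorem \ref{thm:fit}. Taking positive parts, normalizing and selecting lose a constant factor, so
\[
\norm{\hat p-p}_1\lesssim\gamma\log^C(1/\gamma).
\]
If $\gamma=\eps$, this is the desired bound, and Step 6 preserves it up to a constant. Otherwise $\gamma=\delta^6$ and $\norm{\hat p-p}_1\le\delta^4$. Markov's inequality then shows that each $\hat p/q_j$ is a $\delta^2$-oracle.

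There are $O(\log\log1/\eps)$ passes. We always have $\delta\ge\min(\delta_0,\eps^{1/3})$, so each pass takes time $\poly(n/\eps)$. The sample is typical with probability $0.99$, and the remaining failure probabilities are negligible. Finally, $|F|/\bar q\le n^{O(1)}$ by Lemma \ref{lem:poly}(b), so every candidate can be sampled by rejection from $\bar q$.
\end{proof}

\end{document}
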